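\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\secu}{\operatorname{sec}}
\newcommand{\Stwo}{\mathsf{S}_2^{\mathsf P}}
\newcommand{\Ltwo}{\mathsf{L}_2^{\mathsf P}}
\newcommand{\Sig}{\mathsf{\Sigma}_2^{\mathsf P}}
\newcommand{\Pii}{\mathsf{\Pi}_2^{\mathsf P}}
\newcommand{\Ppar}{\mathsf{P}^{\mathsf{NP}}_{\parallel}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}

\begin{document}
\title{What a Judge Can Learn from Translucent Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A judge who cannot answer a question herself can pay experts to check one another. We ask what she can learn if the experts are \emph{translucent} in the sense of Halpern and Pass, so that each may expect the others to react when he changes his strategy. We first consider a deterministic polynomial-time judge who receives one message from each of polynomially many experts. If the experts are opaque, common belief of rationality lets her decide exactly the languages in $\PSPACE$.

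Our main result is that, with translucent experts and polynomially bounded integer payments, the languages that she can decide in every equilibrium are exactly those in $\Stwo$. Every such mechanism can be replaced by a one-round zero-sum debate between two experts. If she relies only on common counterfactual belief of rationality (CCBR), then, under the same bound on payments, any fixed number of experts is no better than one. Even inverse-polynomial translucency confines a judge who relies on CCBR to $\Sig\cap\Pii$, however large the payments.

We also give an uncoupled process that reaches a pure equilibrium of translucent players in $O(n^2K^2\log N)$ expected rounds, for $n$ players with $N$ strategies each and payoffs in $\{0,\ldots,K\}$. A variant finds approximate equilibria of extensive-form games with perfect recall in polynomial time, when the players choose behavior strategies. It follows that randomized interactive judges who must be right in every approximate equilibrium decide exactly $\EXP$, as they do with two debaters.
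\end{abstract}

\section{Introduction}

An election official wants to know the number of yes votes among a million ballots, but has time to look at only two of them. She hires two auditors who have seen all the ballots. Each hands in a sealed triple $(b,t,a)$, read as ``the total is $b$, and the first $t$ ballots contain $a$ yes votes''. Every triple has a \emph{successor}. If $t$ is less than a million, the successor advances $t$ and adds the next ballot to $a$. Otherwise it is $(a,0,0)$. An auditor is paid a dollar if his triple is the successor of the other's.

A rational auditor names a successor. If he also believes that the other is rational, he names the successor of a successor, and so on. After two passes through the ballots, $b$ is the true total. Common belief of rationality thus gives the official the right answer.

Now suppose that the auditors are computer programs that can, to some extent, inspect or predict each other. An auditor might reason as follows.
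\begin{itemize}
\item The other auditor is equally likely to name any of a hundred triples, which have distinct successors.
\item Any triple that I might switch to would win against at most one of them.
\item In that one case my switch would be noticed, and he would move to another of the hundred.
\end{itemize}
This auditor has no reason to switch, whatever he was planning to say. A one percent chance of being noticed makes every report rational. Can the official recover by raising the stakes, hiring more auditors, or finding a cleverer rule?

Halpern and Pass \cite{HP} call such players \emph{translucent}. Their analogue of common belief of rationality is \emph{common counterfactual belief of rationality} (CCBR). Their analogue of Nash equilibrium, which we call \emph{CCBR equilibrium}, adds that the players know each other's strategies. They characterize both notions using iterated deletion of minimax dominated strategies. They also propose, and leave for future work, a version in which a switch can change a player's beliefs about the others by at most $\epsilon$ in total variation. We call this version $\epsilon$-CCBR.

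Their question was what translucent players can achieve for themselves. Ours is what someone else can still get them to reveal. A deterministic polynomial-time judge receives one message from each of polynomially many provers, pays them integer amounts, and announces a verdict. She must be right at every profile that the solution concept allows. With opaque provers ($\epsilon=0$), she can decide exactly the languages in $\PSPACE$ (Proposition~\ref{opaque}). For translucent provers we show the following.
\begin{itemize}
\item In CCBR equilibrium, with polynomially bounded payments, she can decide exactly $\Stwo$, the languages that have a one-round debate between two adversaries (Theorem~\ref{main}). The proof turns any game with $n$ players and payoffs in $\{0,\ldots,K\}$ into a debate whose judge looks at only $nK+2$ strategy profiles. So extra provers and general-sum payments add no power.
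\item Under CCBR alone, with polynomially bounded payments, any fixed number of provers lets her decide exactly $\Ppar$, as a single prover does (Theorem~\ref{fixed}). With polynomially many provers, the class lies between $\Ltwo$ and $\Stwo$ (Proposition~\ref{many}).
\item Under $\epsilon$-CCBR with $\epsilon$ at least inverse polynomial, she is confined to $\Sig\cap\Pii$, even with exponentially large payments (Corollary~\ref{collapse}).
\end{itemize}
Each of these is a strict loss unless the polynomial hierarchy collapses. For a deterministic official who counts ballots, the loss is unconditional (Corollary~\ref{ballots}).

The first two results rest on one observation. Iterated minimax deletion can take very many rounds, but its outcome is determined by the players' security levels, which rise at most $nK$ times. The strategies that secure the successive levels form a short \emph{ladder}. We show that the ladder refutes every false claim about the outcome, and that a claim based on its top rung cannot be refuted.

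The ladder also shows that equilibrium is easy to reach. A simple process, in which each player knows only his own payoffs, reaches a pure CCBR equilibrium in $O(n^2K^2\log N)$ expected rounds when each player has at most $N$ strategies (Theorem~\ref{learn}). By comparison, reaching a pure Nash equilibrium can require communication exponential in $n$ \cite{HM}, and reaching an approximate one can require $N^{\Omega(1)}$ bits with two players \cite{BR}. A variant of the process is a fully polynomial approximation scheme for extensive-form games with perfect recall, in which the objects of choice are behavior strategies (Theorem~\ref{fptas}). Nash equilibrium has no such scheme, even in bimatrix games, unless $\mathsf{PPAD}$ is solvable in polynomial time \cite{CDT}. Using this scheme, we show that two adversaries are again as good as any number of provers for a randomized interactive judge who must be right in every approximate CCBR equilibrium. Here the class is $\EXP$ (Theorem~\ref{interactive}).

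Paying provers goes back to Azar and Micali \cite{AM}. Their judge is randomized and exploits exponentially small differences in expected payment, which lets a single prover count. Chen, McCauley, and Singh \cite{CMS} study many non-cooperative provers, and obtain $\mathsf{P}^{\mathsf{NEXP}}$ with inverse-polynomial incentives. Their provers are opaque, and are also assumed to select a dominant equilibrium. Debates have been studied both in complexity theory \cite{Can,RS,FK} and as a way of supervising AI systems \cite{ICA}. In that work the zero-sum format is assumed; here we show that it is without loss of generality. Tennenholtz \cite{Ten} introduced equilibria among programs that read one another, and Duclaux et al.\ \cite{Duc} study a partially transparent version. Capraro and Halpern \cite{CH} use a different equilibrium notion for translucent players to explain cooperation in social dilemmas.

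Perhaps the closest work in spirit is that of Friedman and Shenker \cite{FS}. They arrived at the same deletion procedure by studying asynchronous learning, and showed that only coalitionally strategyproof rules can be implemented with it. Lemma~\ref{moves}(b) is a coalitional property of the same kind. Fourny \cite{Fou} also iterates security levels, but he deletes outcomes and may be left with none. Our sampling argument adapts those of Alth\"ofer \cite{Alt} and Lipton, Markakis, and Mehta \cite{LMM}, whose errors grow with the range of the payoffs. Our analysis of one phase of the learning process adapts the halving and perceptron arguments \cite{Lit,Nov}. Halving was applied to succinct zero-sum games by Cai \cite{Cai} and Fortnow et al.\ \cite{FIKU}.

\section{Ladders of Security Levels}

A game has players $1,\ldots,n$, strategy sets $\Sigma_i$, and payoffs $u_i$ on $\Sigma=\prod_i\Sigma_i$. Games are finite until Section~\ref{trees}. A \emph{$K$-game} has payoffs in $\{0,\ldots,K\}$, where $K\ge1$. Inequalities between vectors hold coordinatewise. If $J$ is a set of players, $(d_J,c_{-J})$ is the profile that agrees with $d$ on $J$ and with $c$ elsewhere.

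\subsection{Counterfactual Structures}

We recall the definitions of \cite{HP}. A \emph{counterfactual structure} has a finite set of states. At each state $\omega$, player $i$ has a strategy and a belief $\mathcal{PR}_i(\omega)$. This belief is a distribution on the states at which he has the same strategy and belief as at $\omega$. For each $s\in\Sigma_i$ there is a closest state $f(\omega,i,s)$ at which $i$ plays $s$; it is $\omega$ itself if he already plays $s$. His \emph{counterfactual belief} for $s$ is the image of $\mathcal{PR}_i(\omega)$ under $f(\cdot,i,s)$.

A player is \emph{rational} if his expected payoff under his belief is at least his expected payoff under each of his counterfactual beliefs. Every player is rational at level $0$. A player is rational at level $k+1$ if he is rational and each of his counterfactual beliefs gives probability 1 to the others being rational at level $k$. CCBR holds if all players are rational at all levels.

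A structure is \emph{$\epsilon$-counterfactual} if, at every state, each player's belief and each of his counterfactual beliefs induce distributions on the others' strategies and beliefs that are within $\epsilon$ in total variation. An \emph{$\epsilon$-CCBR profile} is a profile played at a state of such a structure where CCBR holds. When $\epsilon=1$ there is no restriction, and we say \emph{CCBR profile}. A \emph{CCBR equilibrium} is a profile played at a state where CCBR holds and each player gives probability 1 to the others' actual strategies.

A \emph{rectangle} is a nonempty product $Y=\prod_iY_i\subseteq\Sigma$. Player $i$'s \emph{security level} against $Y$ is
\[
\secu_i(Y)=\max_{s\in\Sigma_i}\ \min_{y\in Y}\ u_i(s,y_{-i}).
\]
For $v\in\mathbb R^n$, say that $Y$ is \emph{$v$-viable} if for every $i$ and $s\in Y_i$ there is a $y\in Y$ with $u_i(s,y_{-i})\ge v_i$. The following restates Theorem 3.13, Theorem 4.2, and Remark 3.5 of \cite{HP}.

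\begin{theorem}[Halpern and Pass]\label{hp}
A profile $z$ is a CCBR profile iff it lies in a rectangle $Y$ that is $\secu(Y)$-viable. It is a CCBR equilibrium iff it lies in such a rectangle $Y$ with $u(z)\ge\secu(Y)$. It is a $0$-CCBR profile iff it is rationalizable.
\end{theorem}

\subsection{The Ladder}

Let $P(v)=\{z\in\Sigma:u(z)\ge v\}$. Each $z\in P(v)$ forms a $v$-viable rectangle by itself, and a coordinatewise union of $v$-viable rectangles is $v$-viable. So if $P(v)\ne\emptyset$, there is a largest $v$-viable rectangle $Z(v)$. It contains $P(v)$, and it shrinks as $v$ increases. These facts and the next lemma also hold in infinite games.

\begin{lemma}\label{extend}
Suppose that $P(v)\neq\emptyset$. If $z$ is a profile such that every player $i$ has $z_i\in Z_i(v)$ or $u_i(z)\ge v_i$, then $z\in Z(v)$.
\end{lemma}
\begin{proof}
The rectangle $\prod_i(Z_i(v)\cup\{z_i\})$ is $v$-viable, since $z$ itself is a witness for each new strategy.
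\end{proof}

The \emph{ladder} of a $K$-game is defined as follows. Let $v^0=0$, and let $c^0$ be any profile. Given $v^t$, put $Z^t=Z(v^t)$ and $v^{t+1}=\secu(Z^t)$. Let $c_i^{t+1}$ be a strategy that gets at least $v_i^{t+1}$ against all of $Z^t$. Put $h=nK+1$, and write $v^*$, $c^*$, and $Z^*$ for $v^h$, $c^h$, and $Z^h$.

\begin{lemma}\label{ladder}
For all $t$, we have $c^t\in P(v^t)$ (so $Z^t$ is defined) and $v^t\le v^{t+1}$. For $t\ge nK$, we have $v^t=v^*$. The set of CCBR profiles is $Z^*$, and the set of CCBR equilibria is $P(v^*)$. In particular, both sets are nonempty.
\end{lemma}
\begin{proof}
We use induction on $t$. Clearly $c^0\in P(v^0)$ and $v^0\le v^1$. Suppose that $c^t\in P(v^t)$ and $v^t\le v^{t+1}$. The strategy $c_i^{t+1}$ gets at least $v_i^t$ against $c^t$, so it is in $Z_i^t$ by Lemma~\ref{extend}. Thus $c^{t+1}\in Z^t$, and so $u(c^{t+1})\ge v^{t+1}$. Moreover, $Z^{t+1}\subseteq Z^t$, so $v^{t+2}\ge v^{t+1}$.

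The sequence $(v^t)$ is constant once two consecutive terms agree, and it can increase at most $nK$ times. Hence $v^t=v^*=\secu(Z^*)$ for $t\ge nK$, and $Z^*$ is $\secu(Z^*)$-viable.

Now let $Y$ be any $\secu(Y)$-viable rectangle. We have $Y\subseteq Z^0=\Sigma$. If $Y\subseteq Z^t$, then $\secu(Y)\ge v^{t+1}$, so $Y\subseteq Z^{t+1}$. Hence $Y\subseteq Z^*$ and $\secu(Y)\ge v^*$. The remaining claims follow from Theorem~\ref{hp}.
\end{proof}

We use the ladder in two ways. A group of players can climb a rung while the others stand still. And a coalition whose members keep their final levels cannot push a player on the top rung below his own final level.

\begin{lemma}\label{moves}
Let $J$ be a set of players.
\begin{enumerate}
\item[(a)] If $y\in Z^t$, then $(c^{t+1}_J,y_{-J})$ is in $Z^t$ and gives each $i\in J$ at least $v_i^{t+1}$.
\item[(b)] Suppose that $c\in P(v^*)$ and that $(d_J,c_{-J})$ gives each $i\in J$ at least $v_i^*$. Then $(d_J,c^*_{-J})$ is in $Z^*$ and gives each $j\notin J$ at least $v_j^*$.
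\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because the rectangle $Z^t$ contains both $y$ and $c^{t+1}$. For (b), we have $c\in Z^*$, so $(d_J,c_{-J})\in Z^*$ by Lemma~\ref{extend}. Now apply (a) to this profile and the complement of $J$, with $t=h-1$.
\end{proof}

\section{Characterizing What a Judge Can Learn}

\begin{definition}
A \emph{mechanism} associates with each input $x$ a game with $n$ players, called \emph{provers}, whose strategies are the strings of length $m$. The numbers $n$ and $m$ are polynomially bounded in $|x|$ and computable from $x$ in polynomial time. From $x$ and a profile $z$, a deterministic polynomial-time judge computes nonnegative integer payments $u_i(z)$ and a verdict $g(z)\in\{0,1\}$. The mechanism has a \emph{polynomial budget} if the payments are bounded by a polynomial in $|x|$.

Let $L(x)\in\{0,1\}$ indicate whether $x$ is in the language $L$. The mechanism \emph{decides $L$ under $\epsilon$-CCBR} if, for all $x$, we have $g(z)=L(x)$ at every $\epsilon$-CCBR profile $z$. Deciding $L$ \emph{under CCBR} and \emph{in CCBR equilibrium} are defined in the same way.
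\end{definition}

\subsection{Opaque Provers}

We start with the benchmark against which the later results should be read.

\begin{proposition}\label{opaque}
The following are equivalent:
\begin{enumerate}
\item[(a)] $L\in\PSPACE$;
\item[(b)] $L$ is decided under $0$-CCBR by a mechanism with two provers and payments in $\{0,1\}$;
\item[(c)] $L$ is decided under $0$-CCBR by some mechanism.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{(a) $\Rightarrow$ (b):} Take a polynomial-space machine for $L$ that halts on $x$ within $H=2^{\mathrm{poly}(|x|)}-1$ steps and then stays in its final configuration. Let $C_0$ be its initial configuration. A strategy is a triple $(b,t,C)$, where $b$ is a bit, $0\le t\le H$, and $C$ is a configuration. Its successor is $(b,t+1,\mathrm{next}(C))$ if $t<H$, and $(\mathrm{output}(C),0,C_0)$ if $t=H$. (Define next and output arbitrarily where they have no meaning.) A prover gets 1 if he names the successor of the other's triple, and 0 otherwise. The verdict is the bit named by prover 1.

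Every best response to a belief is the successor of a triple in its support. So a rationalizable strategy is a $k$-fold successor for every $k$. From any triple, $H+1$ steps suffice to reach a triple $(b,0,C_0)$. Another $H+1$ steps lead to $(L(x),0,C_0)$, after which the bit never changes. Thus the verdict is right.

\textbf{(b) $\Rightarrow$ (c):} This is immediate.

\textbf{(c) $\Rightarrow$ (a):} Let $B_i(z)$ be $i$'s lexicographically first best response to $z_{-i}$. Apply $B$ to an arbitrary profile $2^{nm}$ times, using polynomial space. The result $z$ lies on a cycle of $B$. Each strategy on the cycle is a best response to a profile on the cycle, so $z$ is rationalizable. Hence $g(z)=L(x)$.
\end{proof}

\subsection{CCBR Equilibrium and Debate}

Given a $K$-game and a function $g:\Sigma\to\{0,1\}$, we define a \emph{debate} in which two parties move simultaneously.
\begin{itemize}
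\item The \emph{proponent} sends a profile $c$ and a vector $v\in\{0,\ldots,K\}^n$.
\item The \emph{opponent} sends a list of such pairs, $(d^0,w^0),\ldots,(d^h,w^h)$.
\item For each $t$, the judge forms $J_t=\{i:w^t_i>v_i\}$ and $y^t=(d^t_{J_t},c_{-J_t})$. Entry $t$ \emph{succeeds} if $u_i(y^t)\ge v_i$ for all $i\in J_t$ and, in addition, either $u_j(y^t)<v_j$ for some $j\notin J_t$, or $g(y^t)=0$.
\item The opponent wins if some entry succeeds. Otherwise the proponent wins.
\end{itemize}
Intuitively, the proponent claims that a coalition whose members keep their levels can neither harm an outsider nor change the verdict. Note that the judge evaluates $u$ and $g$ at only $nK+2$ profiles.

\begin{theorem}\label{debate}
Consider a $K$-game. If $g=1$ at every CCBR equilibrium, then the proponent has a message that wins against every message of the opponent. If $g=0$ at every CCBR equilibrium, then the opponent has a message that wins against every message of the proponent.
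\end{theorem}
\begin{proof}
In the first case, the proponent sends $(c^*,v^*)$. Suppose that $u_i(y^t)\ge v_i^*$ for all $i\in J_t$. By Lemma~\ref{moves}(b), the same holds for the other players. So $y^t\in P(v^*)$, and $g(y^t)=1$ by Lemma~\ref{ladder}. Thus no entry succeeds.

In the second case, the opponent sends the ladder $(c^0,v^0),\ldots,(c^h,v^h)$. Suppose that no entry succeeds against $(c,v)$. We show by induction on $t$ that
\begin{equation}\label{climb}
u_i(y^t)\ge v_i^t\quad\text{for all }i\in J_t .
\end{equation}
This is vacuous for $t=0$, since $J_0=\emptyset$. Suppose that it holds for $t$. Then each $i\in J_t$ gets more than $v_i$. Since entry $t$ does not succeed, $g(y^t)=1$, and each $j\notin J_t$ gets at least $v_j\ge v_j^t$. Hence $y^t\in P(v^t)\subseteq Z^t$. If $t<h$, then $J_t\subseteq J_{t+1}$, so
\[
y^{t+1}=(c^{t+1}_{J_{t+1}},\,y^t_{-J_{t+1}}).
\]
Lemma~\ref{moves}(a) now gives (\ref{climb}) for $t+1$.

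At $t=h$, the same reasoning shows that $y^h\in P(v^*)$ and $g(y^h)=1$. So there is a CCBR equilibrium with verdict 1, a contradiction.
\end{proof}

Recall that $L\in\Stwo$ if there is a polynomial-time predicate $R(x,a,b)$, with $a$ and $b$ of polynomial length, such that $\exists a\forall b\,R(x,a,b)=1$ when $x\in L$, and $\exists b\forall a\,R(x,a,b)=0$ when $x\notin L$ \cite{Can,RS}.

\begin{theorem}\label{main}
The following are equivalent:
\begin{enumerate}
\item[(a)] $L\in\Stwo$;
\item[(b)] $L$ is decided in CCBR equilibrium by a mechanism with two provers whose payments always sum to 1;
\item[(c)] $L$ is decided in CCBR equilibrium by a mechanism with a polynomial budget.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(a) $\Rightarrow$ (b):} The provers send $a$ and $b$. The verdict is $R(x,a,b)$, and the payments are $R(x,a,b)$ and $1-R(x,a,b)$. The prover who is in the right has security level 1 against every rectangle, so he gets 1 in every CCBR equilibrium.

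\textbf{(b) $\Rightarrow$ (c):} This is immediate.

\textbf{(c) $\Rightarrow$ (a):} Since $n$, $m$, and $K$ are polynomially bounded, the debate has messages of polynomial length and a polynomial-time judge. Apply Theorem~\ref{debate}.
\end{proof}

\begin{remark}\label{big}
The budget is used only to keep the opponent's list short. For any mechanism that decides $L$ in CCBR equilibrium, Theorem~\ref{debate} shows that $x\in L$ iff there is a pair $(c,v)$ against which no single entry succeeds. So $L\in\Sig$ and, by exchanging the verdicts, $L\in\Pii$.
\end{remark}

\subsection{CCBR without Knowledge of Strategies}

A debate need not work under CCBR alone, since a prover who is in the right may offer a bad argument in the belief that it will win. We now show that, with a fixed number of provers and a polynomial budget, the judge gains nothing from having more than one. Recall that $\Ppar$ consists of the languages decidable in polynomial time with nonadaptive queries to $\NP$.

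\begin{theorem}\label{fixed}
The following are equivalent:
\begin{enumerate}
\item[(a)] $L\in\Ppar$;
\item[(b)] $L$ is decided under CCBR by a mechanism with one prover and a polynomial budget;
\item[(c)] $L$ is decided under CCBR by a mechanism with a constant number of provers and a polynomial budget.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(a) $\Rightarrow$ (b):} This is a standard construction. The prover offers a witness for each query and is paid the number of valid witnesses. A single prover maximizes his payment, so exactly the true queries get valid witnesses.

\textbf{(b) $\Rightarrow$ (c):} This is immediate.

\textbf{(c) $\Rightarrow$ (a):} Let $K$ bound the payments. For $w,v\in\{0,\ldots,K\}^n$ and $b\in\{0,1\}$, put $J=\{i:w_i>v_i\}$, and consider the following $\NP$ statements.
\begin{itemize}
\item $A(w,v)$: there are $d\in P(w)$ and $c\in P(v)$ such that $(d_J,c_{-J})$ gives each $i\in J$ at least $w_i$.
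\item $B_b(w,v)$: there are $d\in P(w)$ and $c\in P(v)$ such that $(d_J,c_{-J})$ gives each $j\notin J$ at least $v_j$ and has verdict $b$.
\end{itemize}
There are only $3(K+1)^{2n}$ statements, so we can query them all at once. Call $v$ \emph{$b$-good} if $A(0,v)$ holds and, for every $w$, $A(w,v)$ implies $B_b(w,v)$. It suffices to show that a $b$-good vector exists iff $b=L(x)$.

First, $v^*$ is $L(x)$-good. Indeed, $A(0,v^*)$ holds since $c^*\in P(v^*)$. If $d$ and $c$ witness $A(w,v^*)$, then by Lemma~\ref{moves}(b), $(d_J,c^*_{-J})$ is a CCBR profile that gives each $j\notin J$ at least $v_j^*$. So $d$ and $c^*$ witness $B_{L(x)}(w,v^*)$.

Conversely, let $v$ be $b$-good, and put $J_t=\{i:v_i^t>v_i\}$. We show by induction that $A(v^t,v)$ holds for all $t$. It holds for $t=0$ by assumption. If it holds for $t$, then $B_b(v^t,v)$ has witnesses $d$ and $c$. Let $y=(d_{J_t},c_{-J_t})$. We have $d\in Z^t$, and each $j\notin J_t$ gets at least $v_j\ge v_j^t$ at $y$. So $y\in Z^t$ by Lemma~\ref{extend}. Since $J_t\subseteq J_{t+1}$, Lemma~\ref{moves}(a) shows that $c^{t+1}$ and $c$ witness $A(v^{t+1},v)$.

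For $t=h$, the profile $y$ just constructed is in $Z^*$ and has verdict $b$. Hence $b=L(x)$.
\end{proof}

With many provers, the security levels themselves can spell out a long string. Korten and Pitassi \cite{KP} define a class $\Ltwo$ with $\mathsf P^{\NP}\subseteq\Ltwo\subseteq\Stwo$ (see also \cite{HV}). A language $L$ is in $\Ltwo$ if a polynomial-time algorithm defines, for each $x$, a linear order on the strings of some polynomial length $m$ whose least element begins with the bit $L(x)$.

\begin{proposition}\label{many}
Every language in $\Ltwo$ is decided under CCBR by a mechanism with payments in $\{0,1,2\}$. Every language decided under CCBR with a polynomial budget is in $\Stwo$.
\end{proposition}
\begin{proof}
The second claim follows from Theorem~\ref{main}, since CCBR equilibria are CCBR profiles.

For the first, use one prover for each pair $(k,b)$ with $1\le k\le m$ and $b\in\{0,1\}$. Each names a string. Prover $(k,b)$ gets 0 if someone names a smaller string. Otherwise he gets 2 if bit $k$ of his string is $b$, and 1 if it is not. The verdict is the first bit of the first prover's string. The least string $a^*$ guarantees every prover 1, and guarantees prover $(k,a^*_k)$ the payment 2.

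Let $a$ be the largest string in $\bigcup_iZ_i^*$. Some prover gets at least 1 by naming $a$ at some profile in $Z^*$. At that profile nobody names a smaller string, so everybody names $a$. Thus $a\in Z^*_i$ for all $i$. In particular, prover $(k,a_k^*)$ can get 2 by naming $a$, so $a_k=a_k^*$ for every $k$. Hence $a=a^*$, and at the only CCBR profile everybody names $a^*$.
\end{proof}

\section{Slightly Translucent Players}

A judge facing a small leak might hope to outweigh it with large payments. We show that every game, whatever its payoffs, has a small set of strategies that sustains $\epsilon$-CCBR.

Fix $0<\epsilon\le1$ and a game with real payoffs and $|\Sigma_i|\le N$. Put
\[
r=\lceil1/\epsilon\rceil+1,\qquad k=2r\lceil\log_2(2nN)\rceil,\qquad T=rk=O(\epsilon^{-2}\log(2nN)).
\]
Given a list of profiles $z^1,\ldots,z^T$ and $s\in\Sigma_i$, sort the indices $t$ by $u_i(s,z^t_{-i})$. Let $I_i^+(s)$ consist of the top $T-k$ indices and $I_i^-(s)$ of the bottom $T-k$. Let $U_i^\pm(s)$ be the average of $u_i(s,z^t_{-i})$ over $t\in I_i^\pm(s)$. The list is \emph{stable} if
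\begin{equation}\label{stable}
U_i^+(z_i^t)\ge U_i^-(s)\qquad\text{for all }i,\ t,\text{ and }s\in\Sigma_i .
\end{equation}

\begin{theorem}\label{small}
For every finite game and every $0<\epsilon\le1$, there is a stable list of length $T$. Every profile on a stable list is an $\epsilon$-CCBR profile.
\end{theorem}
\begin{proof}
We first find an equilibrium for players who ignore their best and worst payoffs, and then sample from it.

Let $\gamma=1/(2r)$. For a profile $\mu$ of independent mixed strategies and $s\in\Sigma_i$, let $F$ be the distribution function of $u_i(s,z_{-i})$ when $z$ is drawn from $\mu$. Let $Q(p)=\min\{a:F(a)\ge p\}$, and define the trimmed mean
\[
\Phi_i(s,\mu)=\frac1{1-2\gamma}\int_\gamma^{1-\gamma}Q(p)\,dp .
\]
The integral is a sum over the finitely many possible payoffs $a$, each weighted by the length of $[F(a-),F(a)]\cap[\gamma,1-\gamma]$. So $\Phi_i$ is continuous in $\mu$. Consider the correspondence that sends $\mu$ to the set of mixed profiles in which each $i$ uses only pure strategies maximizing $\Phi_i(\cdot,\mu)$. It has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\mu$.

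Draw $z^1,\ldots,z^T$ independently from $\mu$. For each pair $(i,s)$, let $\hat F$ and $\hat Q$ be the empirical versions of $F$ and $Q$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} gives
\[
\Pr\Bigl[\sup_a|\hat F(a)-F(a)|>\gamma\Bigr]\le2e^{-2T\gamma^2}=2e^{-k/(2r)}<\frac1{nN}.
\]
So some sample has $|\hat F-F|\le\gamma$ for all pairs $(i,s)$. For this sample, $\hat Q(p-\gamma)\le Q(p)\le\hat Q(p+\gamma)$ whenever $\gamma<p<1-\gamma$. Integrating, and using $k/T=2\gamma$, we get
\[
U_i^-(s)\le\Phi_i(s,\mu)\le U_i^+(s).
\]
Since $z_i^t$ maximizes $\Phi_i(\cdot,\mu)$, the list is stable.

Now take any stable list. Define a structure whose states are the pairs $(y,t)\in\Sigma\times\{1,\ldots,T\}$, where $y$ is the profile played. Write $\omega_i(s,t)$ for the state $((s,z^t_{-i}),t)$.
\begin{itemize}
\item At $(y,t)$, player $i$'s belief is uniform on $\{\omega_i(y_i,t'):t'\in I_i^+(y_i)\}$.
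\item For $s\ne y_i$, let $f((y,t),i,s)=\omega_i(s,\pi(t))$. Here $\pi$ is a permutation, depending only on $(i,y_i,s)$, that maps $I_i^+(y_i)$ onto $I_i^-(s)$.
\end{itemize}
A player's belief depends only on his own strategy, so this is a counterfactual structure. His counterfactual belief for $s\neq y_i$ is uniform on $\{\omega_i(s,t'):t'\in I_i^-(s)\}$. At $\omega_i(s,t')$, the others' strategies and beliefs depend only on $t'$. The uniform distributions on $I_i^+(y_i)$ and $I_i^-(s)$ are within $k/(T-k)=1/(r-1)\le\epsilon$ in total variation. So the structure is $\epsilon$-counterfactual.

By (\ref{stable}), player $i$ is rational wherever he plays one of the strategies $z_i^t$. All his counterfactual beliefs give probability 1 to the others playing strategies from the list. By induction, he is rational at all levels wherever he plays a strategy from the list. Thus CCBR holds at each state $(z^t,t)$.
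\end{proof}

\begin{corollary}\label{collapse}
If a mechanism decides $L$ under $\epsilon$-CCBR, where $\epsilon\ge1/\mathrm{poly}(|x|)$, then $L\in\Sig\cap\Pii$. The mechanism need not have a polynomial budget.
\end{corollary}
\begin{proof}
Lowering $\epsilon$ only removes profiles, so we may assume that $1/\epsilon$ is a polynomial in $|x|$. Then $T$ is polynomially bounded. By Theorem~\ref{small}, $L(x)=b$ iff there is a list with $g(z^1)=b$ such that (\ref{stable}) holds for all $i$, $t$, and $s$. Each of these inequalities can be checked in polynomial time.
\end{proof}

We return to the official. Let the input be $M$ ballots, and let $n$ provers send $m$ bits each. Suppose that the judge is deterministic and reads at most $q$ ballots at each profile, but place no limit on her computation or her payments. With opaque provers, the mechanism of the introduction reveals the parity of the total with $n=q=2$ and $m=O(\log M)$.

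\begin{corollary}\label{ballots}
If such a judge announces the parity of the total at every $\epsilon$-CCBR profile, where $\epsilon>0$, then
\[
\epsilon^{-2}\,(m+\log 2n)\,(nm+q)=\Omega(\sqrt M).
\]
\end{corollary}
\begin{proof}
As in the previous proof, parity is an OR over $2^{Tnm}$ lists of an AND of $nT2^m+1$ tests. Each test reads at most $2Tq$ ballots, so it is an AND of at most $2^{2Tq}$ clauses. This gives a depth-three circuit of size $2^{O(T(nm+q))}$. H\aa stad \cite{Has} showed that every depth-three circuit for the parity of $M$ bits has size $2^{\Omega(\sqrt M)}$.
\end{proof}

\section{Reaching Equilibrium}

\subsection{An Uncoupled Process}

The players of a $K$-game can climb the ladder without knowing what it is. They remember a set $X$ of profiles, which initially contains one arbitrary profile. Each round proceeds as follows.
\begin{itemize}
\item Player $i$ computes his \emph{aspiration} $w_i=\max_{s\in\Sigma_i}\min_{y\in X}u_i(s,y_{-i})$ and the set $V_i$ of strategies that attain it.
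\item Each player $i$ independently plays a uniformly random $z_i\in V_i$. He announces that he is \emph{disappointed} if $u_i(z)<w_i$.
\item If someone is disappointed, $z$ is added to $X$. Otherwise $X$ is reset to $\{z\}$, and a \emph{phase} ends.
\end{itemize}
A player needs only his own payoffs, the strategies played, and the announcements.

\begin{theorem}\label{learn}
In a $K$-game with at most $N$ strategies per player, phase $nK$ and every later phase end at a CCBR equilibrium. The expected number of rounds in the first $nK$ phases is at most
\[
nK\bigl(1+n(K+1)(1+\ln N)\bigr).
\]
\end{theorem}
\begin{proof}
We claim that a phase that starts from a profile in $P(v^t)$ ends at a profile in $P(v^{t+1})$. At the start, $X\subseteq Z^t$. As long as this holds, $w_i\ge\secu_i(Z^t)=v_i^{t+1}\ge v_i^t$. Each strategy in $V_i$ gets at least $w_i$ against the members of $X$, so it is in $Z_i^t$ by Lemma~\ref{extend}. Thus $z\in Z^t$, and the inclusion persists. When the phase ends, $u(z)\ge w\ge v^{t+1}$, which proves the claim. The first assertion now follows from Lemma~\ref{ladder}.

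To bound the length of a phase, let $H_j=1+1/2+\cdots+1/j$, and put
\[
\Psi_i=w_iH_N+H_{|V_i|}.
\]
This lies between $0$ and $(K+1)H_N$. In a given round, let $B_i=\{s\in V_i:u_i(s,z_{-i})<w_i\}$. Adding $z$ to $X$ would lower $\Psi_i$ by at least $|B_i|/|V_i|$. Indeed, if $B_i\ne V_i$, then $w_i$ is unchanged and $V_i$ becomes $V_i\setminus B_i$. If $B_i=V_i$, then $w_i$ falls, and the new value of $\Psi_i$ is at most $w_iH_N\le\Psi_i-1$.

So the sum of $|B_i|/|V_i|$ over the rounds of a phase is at most $(K+1)H_N$. But $|B_i|/|V_i|$ is the probability that $i$ is disappointed, given the past and $z_{-i}$. Hence he is disappointed at most $(K+1)H_N$ times per phase in expectation. Someone is disappointed in every round of a phase but the last, and $H_N\le1+\ln N$.
\end{proof}

\subsection{Extensive-Form Games}\label{trees}

We now allow infinite strategy sets, take payoffs in $[0,1]$, and let the players ignore small gains.

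\begin{definition}
A profile $z$ is an \emph{$\eta$-approximate CCBR equilibrium} if there are a vector $v\le u(z)$ and a $v$-viable rectangle $Y$ containing $z$ such that, for every $i$ and $s\in\Sigma_i$, some $y\in Y$ has $u_i(s,y_{-i})\le v_i+\eta$.
\end{definition}

For finite games and $\eta=0$, this is CCBR equilibrium, by Theorem~\ref{hp}.

We need a ladder with some slack. Fix $\delta>0$ with $1/\delta$ an integer. Let $v^0=0$, and let $c^0$ be any profile. If some strategy of $i$ gets at least $v_i^t+2\delta$ against all of $Z^t=Z(v^t)$, let $c_i^{t+1}$ be such a strategy and put $v_i^{t+1}=v_i^t+\delta$. Otherwise leave his strategy and level unchanged. Since the sets $Z^t$ shrink,
\begin{equation}\label{slack}
v_i^{t+1}=0,\quad\text{or}\quad u_i(c_i^{t+1},y_{-i})\ge v_i^{t+1}+\delta\ \text{ for all }y\in Z^t .
\end{equation}
In either case $c_i^{t+1}$ gets at least $v_i^{t+1}$ against all of $Z^t$. As in Lemma~\ref{ladder}, it follows that $c^{t+1}\in P(v^{t+1})$, so the construction can continue. The levels never exceed 1, so $v^t$ equals a fixed vector $v^*$ for all $t\ge n/\delta$. Lemma~\ref{moves} holds with the same proof, taking $h=n/\delta+1$. No level rises at $v^*$, so every profile in $P(v^*)$ is a $2\delta$-approximate CCBR equilibrium, with $Y=Z(v^*)$.

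In an extensive-form game, we take $\Sigma_i$ to be the set of $i$'s behavior strategies and $u_i$ to be his expected payoff. Thus the others may react to a player's program, but not to the coins that it tosses.

\begin{theorem}\label{fptas}
Given the tree of an $n$-player extensive-form game with perfect recall, rational chance probabilities, and rational payoffs in $[0,1]$, an $\eta$-approximate CCBR equilibrium in behavior strategies can be computed deterministically in time polynomial in the input size and $1/\eta$. The number of players is part of the input.
\end{theorem}
\begin{proof}
We use the sequence form \cite{vS}. It identifies $\Sigma_i$, up to payoff equivalence, with a polytope in $[0,1]^D$ that has a description of polynomial size. Moreover, $u_i(s,y_{-i})=a_i(y)\cdot s$, where $a_i(y)$ is a nonnegative vector computable in polynomial time. Its entries are at most 1, since each sequence has weight 1 under some pure strategy.

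Put $\delta=1/\lceil2/\eta\rceil$. Round each entry of $a_i(y)$ up to a multiple of $\delta/(2D)$, obtaining $\hat a_i(y)\in[0,1]^D$. Then
\[
u_i(s,y_{-i})\le\hat a_i(y)\cdot s\le u_i(s,y_{-i})+\delta/2 .
\]
Run the process above for $n/\delta$ phases, with the following changes, and output the last profile.
\begin{itemize}
\item The aspiration $w_i$ is the largest multiple of $\delta$ in $[0,1]$ for which the set $V_i=\{s\in\Sigma_i:\hat a_i(y)\cdot s\ge w_i\text{ for all }y\in X\}$ is nonempty.
\item Player $i$ plays the point $z_i$ of $V_i$ with least Euclidean norm.
\item He is disappointed if $\hat a_i(z)\cdot z_i<w_i-\delta/2$.
\end{itemize}

Suppose that a phase starts in $P(v^t)$ and that $X\subseteq Z^t$ so far. If $v_i^{t+1}>0$, then $w_i\ge v_i^{t+1}+\delta$ by (\ref{slack}). The strategy $z_i$ gets at least $w_i-\delta/2\ge v_i^t$ against the members of $X$, so $z_i\in Z_i^t$. If $i$ is not disappointed, then $u_i(z)\ge w_i-\delta\ge v_i^{t+1}$. Both conclusions are trivial if $v_i^{t+1}=0$. So $X$ stays in $Z^t$, and the phase ends in $P(v^{t+1})$. The output is therefore in $P(v^*)$, as required.

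Within a phase, $w_i$ never rises. While it is constant, $V_i$ shrinks, so $\|z_i\|$ never falls. Suppose that $i$ is disappointed at $z$, and plays $z_i'$ in the next round with the same aspiration. Then $\hat a_i(z)\cdot(z_i'-z_i)>\delta/2$, so $\|z_i'-z_i\|^2>\delta^2/(4D)$. Since $z_i$ has least norm in a convex set that contains $z_i'$,
\[
\|z_i'\|^2\ge\|z_i\|^2+\|z_i'-z_i\|^2>\|z_i\|^2+\delta^2/(4D).
\]
Squared norms are at most $D$, so $i$ is disappointed at most $4D/\delta^2+1$ times at each aspiration. A phase thus has $O(nD/\delta^3)$ rounds.

Only the rounded vectors are stored, so the numbers involved do not grow from round to round. Each round solves polynomially many linear and convex quadratic programs of polynomial size, and such programs can be solved exactly in polynomial time \cite{KTK}.
\end{proof}

\subsection{Characterizing Interactive Mechanisms}

In an \emph{interactive mechanism}, a probabilistic polynomial-time judge exchanges messages with polynomially many provers over private channels. She then announces a verdict and rational payments in $[0,1]$. The provers choose behavior strategies. The mechanism \emph{decides} $L$ if, for some polynomial $p$ and all $x$, the verdict is $L(x)$ with probability at least $3/5$ in every $2^{-p(|x|)}$-approximate CCBR equilibrium.

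A \emph{refereed game} for $L$ is such a protocol with two provers and no payments. If $x\in L$, the first prover has a strategy that makes the verdict 1 with probability at least $2/3$, whatever the second does. If $x\notin L$, the second has such a strategy for the verdict 0.

\begin{theorem}\label{interactive}
The following are equivalent:
\begin{enumerate}
\item[(a)] $L\in\EXP$;
\item[(b)] $L$ has a refereed game;
\item[(c)] $L$ is decided by an interactive mechanism.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(a) $\Rightarrow$ (b):} This is a theorem of Feige and Kilian \cite{FK}.

\textbf{(b) $\Rightarrow$ (c):} Pay 1 to the prover whom the verdict favors and 0 to the other. In an $\eta$-approximate CCBR equilibrium, the prover who is in the right has $u_i(z)\ge v_i\ge2/3-\eta$. Take $\eta=1/16$.

\textbf{(c) $\Rightarrow$ (a):} On input $x$, the mechanism is an extensive-form game of size $2^{\mathrm{poly}(|x|)}$. The judge's coins are a chance move. A prover's information is his own transcript, so he has perfect recall. In exponential time we can build the tree, apply Theorem~\ref{fptas} with $\eta=2^{-p(|x|)}$, and compute the probability of each verdict.
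\end{proof}

\begin{remark}
The debate of Theorem~\ref{debate} also works directly for a randomized protocol, whatever strategy sets the provers have (small programs, for example). Suppose that payments are in $[0,1]$, and that the verdict is right with probability at least $3/5$ in every $2\delta$-approximate CCBR equilibrium. Use the ladder with slack, so that levels are multiples of $\delta$. By running the protocol $\mathrm{poly}(n/\delta)$ times, the judge can, with probability $0.99$, estimate all payoffs at the profiles $y^t$ to within $\delta/2$ and all verdict probabilities to within $1/20$. She takes $g$ to be the majority verdict. She accepts that $u_i\ge v_i$ if $v_i=0$ or if her estimate is at least $v_i+\delta/2$.

When the estimates are accurate, a player who passes this test does get at least $v_i$, and $g$ is right on $P(v^*)$. The proof of Theorem~\ref{debate} needs only the ladder strategies to pass, and they do so by (\ref{slack}). So the side that is in the right has a message that wins with probability at least $0.99$ against every message of the other side.
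\end{remark}

\section{Discussion}

The mechanism of the introduction works by making the auditors reason through a very long chain of best responses. Our results show that a judge cannot rely on such chains when the players are translucent. In equilibrium, with polynomially bounded payments, whatever she can establish can also be established by one adversary against another. A prover who is in the right in a debate loses nothing by having his strategy found out, which is why this format survives.

The upper bounds concern a judge who wants to be right for all the counterfactual beliefs that the framework allows. A judge who knows exactly how information leaks may be able to do more. We have also followed Halpern and Pass in treating a whole strategy as the object of choice, so our results do not cover provers who reason separately after each private question.

Three questions remain. We have not determined the class decided under CCBR with polynomially many provers and a polynomial budget, which lies between $\Ltwo$ and $\Stwo$. Nor have we determined the class for inverse-polynomial $\epsilon$, which lies between $\Ltwo$ and $\Sig\cap\Pii$. Finally, Remark~\ref{big} leaves open whether exponentially large payments let a judge go beyond debate in CCBR equilibrium.

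\begin{thebibliography}{99}
\small
\bibitem{Alt} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications} 199, 1994.
\bibitem{AM} P. D. Azar and S. Micali. Rational proofs. \emph{STOC}, 2012.
\bibitem{BR} Y. Babichenko and A. Rubinstein. Communication complexity of approximate Nash equilibria. \emph{STOC}, 2017.
\bibitem{Cai} J.-Y. Cai. $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. \emph{Journal of Computer and System Sciences} 73, 2007.
\bibitem{Can} R. Canetti. More on BPP and the polynomial-time hierarchy. \emph{Information Processing Letters} 57, 1996.
\bibitem{CH} V. Capraro and J. Y. Halpern. Translucent players: explaining cooperative behavior in social dilemmas. arXiv:1410.3363, 2014.
\bibitem{CMS} J. Chen, S. McCauley, and S. Singh. Non-cooperative rational interactive proofs. arXiv:1708.00521, 2017.
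\bibitem{CDT} X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM} 56, 2009.
\bibitem{Duc} C. Duclaux, R. Formenti, P. Cobben, T. J. Zhang, B. Sch\"olkopf, and Z. Jin. Formalization, transparency, and collusion in open-source game theory. arXiv:2611.33193, 2026.
\bibitem{FK} U. Feige and J. Kilian. Making games short. \emph{STOC}, 1997.
\bibitem{FIKU} L. Fortnow, R. Impagliazzo, V. Kabanets, and C. Umans. On the complexity of succinct zero-sum games. \emph{Computational Complexity} 17, 2008.
\bibitem{Fou} G. Fourny. Perfect prediction in normal form: superrational thinking extended to non-symmetric games. arXiv:1712.05723, 2017.
\bibitem{FS} E. J. Friedman and S. Shenker. Learning and implementation on the Internet. Working paper, Rutgers University, 1998.
\bibitem{HP} J. Y. Halpern and R. Pass. Game theory with translucent players. arXiv:1308.3778, 2013.
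\bibitem{HM} S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. \emph{Games and Economic Behavior} 69, 2010.
\bibitem{Has} J. H\aa stad. Almost optimal lower bounds for small depth circuits. \emph{STOC}, 1986.
\bibitem{HV} E. A. Hirsch and I. Volkovich. Upper and lower bounds for the linear ordering principle. arXiv:2503.19188, 2025.
\bibitem{ICA} G. Irving, P. Christiano, and D. Amodei. AI safety via debate. arXiv:1805.00899, 2018.
\bibitem{KP} O. Korten and T. Pitassi. Strong vs.\ weak range avoidance and the linear ordering principle. \emph{FOCS}, 2024.
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics} 20, 1980.
\bibitem{LMM} R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. \emph{EC}, 2003.
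\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\bibitem{Mas} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1990.
\bibitem{Nov} A. B. J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{RS} A. Russell and R. Sundaram. Symmetric alternation captures BPP. \emph{Computational Complexity} 7, 1998.
\bibitem{Ten} M. Tennenholtz. Program equilibrium. \emph{Games and Economic Behavior} 49, 2004.
\bibitem{vS} B. von Stengel. Efficient computation of behavior strategies. \emph{Games and Economic Behavior} 14, 1996.
\end{thebibliography}

\end{document}
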